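# Replay Thompson Sampling: The Optimal Regret of Oracle-Efficient Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

*Thompson Sampling* (TS) is attractive for linear contextual bandits because it needs only to maximize linear functions over the arm set. Its regret over $T$ rounds in dimension $d$ is of order $d^{3/2}\sqrt T$, whereas $d\sqrt T$ is possible with unlimited computation. We determine how much of this gap is unavoidable when the arm sets are chosen adaptively and accessed through linear optimization oracles. Up to logarithmic factors, the optimal regret with polynomially many oracle calls is $d^{5/4}\sqrt T$. With $N$ arms per round and $5d<N\le e^d$, it is $d^{3/4}\sqrt{T\ln N}$. We give a polynomial-time algorithm, ReplayTS, that attains these rates, and we prove matching unconditional lower bounds for $T\ge 2d^3$. ReplayTS uses new rewards to query the oracles of past rounds. We also show that this is necessary: among algorithms that query only the current oracle, TS is already optimal.

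## 1 Introduction

The linear contextual bandit is one of the basic models of learning with limited feedback. In each round the learner is offered a set of arms in $\mathbb R^d$, picks one, and receives a noisy linear reward. Optimistic algorithms achieve the optimal regret $\tilde O(d\sqrt T)$, even when the arm sets depend on the past (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011).

The difficulty is computational. Paths, matchings and rankings are too numerous to list. We can maximize a linear function over them, but maximizing an upper confidence bound is NP-hard in general. Dani, Hayes, and Kakade (2008) therefore gave a second algorithm, which uses only linear optimization and has regret $\tilde O(d^{3/2}\sqrt T)$. Agrawal and Goyal (2013) proved that LinearTS has regret $\tilde O(d\sqrt{kT})$ with $N$ arms, where $k=\min\{d,\ln N\}$. The exponent $3/2$ reappears in later analyses of TS (Abeille and Lazaric 2017) and in methods based on barycentric spanners (Zhu et al. 2022). Hamidi and Bayati (2020) proved lower bounds for TS itself, which leave other algorithms unconstrained.

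Two recent results are closest to ours. Gopalan (2026) obtains $O(d\sqrt T)$ regret with one oracle call per round when the arm set is *fixed*, and asks whether this extends to time-varying sets. Jin (2026) studies adaptive sets without the oracle restriction and obtains the nearly minimax rate $N^{1/4}\sqrt{dT}$ for $N\le d$. In particular, the factor $d^{3/4}$ at $N=d$ already appears there.

In this paper, we find the optimal regret of oracle-efficient algorithms for adaptive arm sets (Table 1). To our knowledge, ReplayTS is the first such algorithm to improve on $d^{3/2}\sqrt T$. Our lower bound shows that $d\sqrt T$ cannot be reached, which answers Gopalan's question negatively for adaptive sets.

Our starting point is the analysis of Spectral Thompson Sampling by Kocák et al. (2014). They pair Gaussian anti-concentration with a union bound over the arms, so that a sample costs $\sqrt{\ln N}$ whatever the ambient dimension, and they sum the costs with a log-determinant. We use this idea on both sides. In the algorithm, it shows that a few Thompson samples certify the Gaussian width of an entire arm set, including arms that the oracle never returns. In the lower bound, we take the union bound over the learner's *queries*, to show that an arm pointing along the posterior error stays invisible.

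| Access to the arm sets | $N>5d$ arms | Any $N$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Current oracle | $d\sqrt{kT}$ | $d^{3/2}\sqrt T$ | LinearTS | **Theorem 2(b)** |
| Current and past oracles | $d^{3/4}\sqrt{kT}$ | $d^{5/4}\sqrt T$ | **Theorem 1** | **Theorem 2(a)** |
| Unrestricted | at most $d\sqrt T$ | $d\sqrt T$ | known | known |

*Table 1: Optimal regret up to logarithmic factors. The first two rows allow polynomially many oracle calls.*

## 2 Setting

An unknown vector $\theta\in\mathbb R^d$ satisfies $|\theta|\le1$, where $|\cdot|$ is the Euclidean norm. We write $|v|_V^2=v^\top Vv$.

In round $t$ the environment chooses a nonempty set $A_t$ of at most $N$ arms in the unit ball, where $N\ge3$. The choice may depend on $\theta$ and on all past arms and rewards. The learner receives an *oracle* $O_t$ that maps any $q\in\mathbb R^d$ to a maximizer of $\langle x,q\rangle$ over $A_t$. It may call $O_1,\dots,O_t$. It then plays an arm $x_t$ that $O_t$ has returned, since no other point is certain to be in $A_t$. It observes
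$$r_t=\langle x_t,\theta\rangle+\varepsilon_t,$$
where $\varepsilon_t$ is conditionally $1$-sub-Gaussian. The cumulative regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_{x\in A_t}\langle x,\theta\rangle-\langle x_t,\theta\rangle\Big).$$

Arms have rational coordinates, and "polynomial" means polynomial in $d$, $T$ and their bit length. As usual for TS, real arithmetic and Gaussian draws are exact. We write $\lesssim$ for inequality up to an absolute constant. Table 2 collects the notation.

| Symbol | Meaning |
|---|---|
| $k$ | $\min\{d,\ln N\}$ |
| $L$ | $10\ln T$ |
| $M$ | $\sqrt d$, the replay step size |
| $N'$ | $N^{1+\log_2T}$ |
| $\kappa$ | $\min\{24d,\,2\ln(48N')\}$, so that $\kappa\lesssim kL$ |
| $\Vert v\Vert_K$ | $\max_{y\in K}\lvert\langle y,v\rangle\rvert$ |
| $\omega(K,\Sigma)$ | $\mathbb E\Vert g\Vert_K$ for $g\sim\mathcal N(0,\Sigma)$ |
| $c_0$ | the absolute constant of Lemma 2 |

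*Table 2: Notation.*

## 3 Algorithm

We assume that $T\ge\max\{d,4\}$, as otherwise our bound is trivial, and we round $T$ up to a power of two.

The core of ReplayTS is a *predictor* for the following game. Before round $t$ it announces an estimate $\tilde\mu_t$. It then receives an adaptively chosen polytope $K_t$ in the unit ball with at most $N'$ vertices. It selects $y_t\in K_t$ and observes $r_t=\langle y_t,\theta\rangle+\eta_t$, where $\mathbb E[e^{\lambda\eta_t}\mid\text{past},y_t]\le e^{\lambda^2}$ for all $\lambda$. Its loss is the squared error on the *worst* point of $K_t$, that is, $\|\theta-\tilde\mu_t\|_t^2$ with $\|\cdot\|_t=\|\cdot\|_{K_t}$.

The predictor explores with Thompson samples. The routine $\mathrm{Probe}(K,\Sigma)$ draws $\lceil24L\rceil$ vectors $g\sim\mathcal N(0,\Sigma)$. For each one it finds a vertex of $K$ that maximizes $|\langle y,g\rangle|$. Among these vertices it returns one with the largest $|y|_\Sigma$.

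The predictor estimates by replaying its data backward. With the weights $w_s$ of Algorithm 1, define for $t\le n$
$$E_{t,n}=(I-w_ty_t^\top)\cdots(I-w_{n-1}y_{n-1}^\top),\qquad Z_{t,n}(\mu)=\sum_{s=t}^{n-1}E_{t,s}w_s\big(r_s-\langle y_s,\mu\rangle\big),$$
where $E_{t,t}=I$. Thus $Z_{t,n}(\mu)$ is the displacement of stochastic gradient descent started at $\mu$ and run through rounds $n-1,\dots,t$. The backward order makes the coefficient of each noise term predictable. This device comes from decorrelated inference (Deshpande et al. 2018) and reverse experience replay (Jain et al. 2021).

We keep the parameters that replay does not move far in any past seminorm:
$$C_n=\{\mu:\ |\mu|\le2,\ \ \|Z_{t,s}(\mu)\|_t\le\rho_t\ \text{ for all }t<s\le n\}.$$
These sets are convex and nested. Let $\mu_n$ minimize
$$F_n(\mu)=|\mu|^2+\sum_{s<n}(r_s-\langle y_s,\mu\rangle)^2$$
over $C_n$, with $\mu_n=0$ if $C_n$ is empty.

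> **Algorithm 1: Predictor**
>
> Set $V_1=I$ and $\tilde\mu_1=0$. On receiving $K_t$:
>
> 1. Let $\hat y_t=\mathrm{Probe}(K_t,V_t^{-1})$ and $\rho_t=3c_0\sqrt{M\kappa L}\,|\hat y_t|_{V_t^{-1}}+1/T$.
> 2. Start with the list $S_t=(\hat y_t)$ and $B=I/T$. While $y=\mathrm{Probe}(K_t,B^{-1})$ has $|y|_{B^{-1}}>1$, append $y$ to $S_t$ and add $yy^\top$ to $B$.
> 3. If some $y\in S_t$ has $M|y|^2_{V_t^{-1}}>1$, the round is *forced*. Set $y_t=y$ and $w_t=0$.
> 4. Otherwise the round is *regular*. With probability $1/2$ set $y_t=\hat y_t$, and otherwise draw $y_t$ uniformly from $S_t$. Set $w_t=MV_t^{-1}y_t$.
> 5. Observe $r_t$ and set $V_{t+1}=V_t+y_ty_t^\top$.
> 6. Minimize $F_{t+1}$ over $C_{t+1}$ by $O(d^2L)$ steps of the ellipsoid method. Round the result toward zero to $O(L)$ bits per coordinate and call it $\tilde\mu_{t+1}$. Use $0$ if no feasible point is found.

ReplayTS runs one predictor per accuracy level. The nested elimination follows Auer (2002), but the level to explore is drawn at random.

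> **Algorithm 2: ReplayTS**
>
> Let $D=kd^{3/2}L^6$ and $J=\max\{0,\lceil\log_2\sqrt{T/D}\rceil\}$. Start predictors $0,\dots,J$, and denote their current estimates by $\tilde\mu^j$. In round $t$:
>
> 1. Set $K_{t,0}=\operatorname{conv}A_t$. For $j<J$ set $K_{t,j+1}=\{x\in K_{t,j}:\langle x,\tilde\mu^j\rangle\ge c_{t,j}\}$, where $c_{t,j}$ is the largest multiple of $2^{-j}$ not exceeding $\max_{x\in K_{t,j}}\langle x,\tilde\mu^j\rangle-2^{-j}$.
> 2. Draw $j_t=j$ with probability $p_j=2^j/(2^{J+1}-1)$.
> 3. Give $K_{t,j_t}$ to predictor $j_t$, which selects a point $y$.
> 4. Play a random arm $x_t\in A_t$ with mean $y$, and pass $r_t$ to that predictor.

Each $K_{t,j}$ is $\operatorname{conv}A_t$ cut by at most $J$ halfspaces with short rational coefficients. By the equivalence of optimization and separation (Grötschel, Lovász, and Schrijver 1988, Chapter 6), polynomially many calls to $O_t$ suffice to find an optimal vertex of $K_{t,j}$ and to write it as a convex combination of arms. Each seminorm constraint of $C_n$ is evaluated and separated by two such optimizations, and this is where past oracles are used. ReplayTS therefore runs in polynomial time.

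**Theorem 1.** *For every $\theta$, every adaptive environment and $T\ge2$, ReplayTS satisfies*
$$\mathbb E\,\mathcal R(T)\lesssim d^{3/4}\sqrt{T\min\{d,\ln N\}}\;\ln^4T.$$

**Theorem 2.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $T\ge2d^3$, $N>5d$ and $m=\min\{d,\lfloor\log_5\frac{N-1}{d}\rfloor\}$. Consider any learner, with unlimited computation, that makes at most $Q$ oracle calls in total, where $\Lambda=\ln(20(Q+T))\le d^{1/3}$.*

*(a) There is an instance with standard Gaussian noise on which $\mathbb E\,\mathcal R(T)\ge c\,d^{3/4}\sqrt{mT/\Lambda}$.*

*(b) If the learner calls only $O_t$ in round $t$, there is such an instance on which $\mathbb E\,\mathcal R(T)\ge c\,d\sqrt{mT/\Lambda}$.*

**Remark 1.** We have $m\gtrsim k$ if $N\ge d^2$, and $m\gtrsim k/\ln d$ in any case. For polynomial $Q$ we have $\Lambda=O(\ln T)$. Hence (a) matches Theorem 1 and (b) matches LinearTS, up to logarithmic factors. Some limit on $Q$ is needed, because exponentially many calls reveal $\operatorname{conv}A_t$ to high accuracy.

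## 4 Analysis

### Preliminaries

We use three known results.

**Lemma 1** (Abbasi-Yadkori, Pál, and Szepesvári 2011). *If $|y_t|\le1$ and $V_t=I+\sum_{s<t}y_sy_s^\top$, then*
$$\sum_{t=1}^T|y_t|^2_{V_t^{-1}}\le2\ln\det V_{T+1}\le2d\ln(1+T).$$

**Lemma 2** (Talagrand's comparison inequality; see Vershynin 2018, Section 8.6). *There is an absolute constant $c_0$ with the following property. If $\mathbb Ee^{\langle u,Z\rangle}\le e^{|u|_\Sigma^2/2}$ for all $u$, then for every compact $K$ and $L\ge1$,*
$$\Pr\big(\|Z\|_K>c_0\sqrt L\,\omega(K,\Sigma)\big)\le e^{-L}.$$

The usual statement has $\omega+\sqrt L\,R$ in place of $\sqrt L\,\omega$, where $R=\max_{y\in K}|y|_\Sigma$. Our form follows because $R\le\sqrt{\pi/2}\,\omega$.

**Lemma 3** (Lieb's inequality; Tropp 2012, Corollary 3.3). *For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$,*
$$\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y).$$

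### Cumulative regret analysis

We first analyze a single predictor. The idea is to split its error in round $t$ into a part that later rewards have measured and a remainder. The noise in those rewards is a martingale that starts after $K_t$ is fixed, so the constraints bound the first part by a Gaussian width. This costs about $M\kappa d$ in total. The remainder is contracted by replay and costs about $\kappa d^2/M$. The choice $M=\sqrt d$ balances the two.

We call an event *likely* if its probability is $1-O(T^{-2})$. Note that $e^{-L}=T^{-10}$.

**Lemma 4.** *Let $K$ have at most $N'$ vertices and let $\Sigma\succ0$. With probability at least $1-e^{-L}$, the point $y=\mathrm{Probe}(K,\Sigma)$ satisfies*
$$\omega(K,\Sigma)\le2\sqrt\kappa\,|y|_\Sigma\qquad\text{and}\qquad\max_{x\in K}|x|_\Sigma^2\le7\kappa|y|_\Sigma^2.$$

*Proof.* Assume $\omega>0$, since otherwise there is nothing to prove. The Gaussian Poincaré inequality gives $\mathbb E\|g\|_K^2\le\omega^2+R^2\le(1+\pi/2)\omega^2$. By the Paley–Zygmund inequality, $\|g\|_K\ge\omega/2$ with probability at least $1/12$.

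With probability at least $23/24$, all vertices satisfy $|\langle x,g\rangle|\le\sqrt\kappa|x|_\Sigma$. This is a union bound when $\kappa=2\ln(48N')$. It follows from Markov's inequality for $|g|^2_{\Sigma^{-1}}$ when $\kappa=24d$.

Each draw therefore yields, with probability at least $1/24$, a vertex $x$ with $\omega/2\le\sqrt\kappa|x|_\Sigma$. This proves the first claim. The second follows from $R^2\le(\pi/2)\omega^2$. ∎

Every point appended in step 2 of Algorithm 1 at least doubles $\det B$. After $n$ additions we have $2^n\le(1+Tn/d)^d$, which forces $n\le dL$. Thus $|S_t|\le2dL$, and it is likely that the conclusion of Lemma 4 holds in all calls to Probe.

In a regular round, let $\Gamma_t$ be the conditional expectation of $y_ty_t^\top$ just before the draw in step 4. Then the final $B$ satisfies $B\preceq I/T+4dL\,\Gamma_t$. Lemma 4 for the last call in step 2 gives $\max_{x\in K_t}|x|^2_{B^{-1}}\le7\kappa$. Hence
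$$\|v\|_t^2\le7\kappa\big(|v|^2/T+4dL\,|v|^2_{\Gamma_t}\big)\quad\text{for all }v.\tag{1}$$

**Lemma 5.** *For all $t\le n$ and all vectors $u,v$,*
$$\sum_{s=t}^{n-1}\langle u,E_{t,s}w_s\rangle^2\le M|u|^2_{V_t^{-1}},\tag{2}$$
$$|E_{t,n}v|^2_{V_t}+M\sum_{t\le s<n,\ s\text{ regular}}\langle y_s,E_{s,n}v\rangle^2\le|v|^2_{V_n}.\tag{3}$$

*Proof.* In a regular round let $h_s=M|y_s|^2_{V_s^{-1}}\le1$. Put $u_s=E_{t,s}^\top u$, so that $u_{s+1}=u_s-\langle w_s,u_s\rangle y_s$. Then
$$|u_{s+1}|^2_{V_{s+1}^{-1}}\le|u_{s+1}|^2_{V_s^{-1}}=|u_s|^2_{V_s^{-1}}-\frac{2-h_s}{M}\langle w_s,u_s\rangle^2.$$
Put $v_s=E_{s,n}v$, so that $v_s=v_{s+1}-\langle y_s,v_{s+1}\rangle w_s$ and $\langle y_s,v_s\rangle=(1-h_s)\langle y_s,v_{s+1}\rangle$. Then
$$|v_s|^2_{V_s}=|v_{s+1}|^2_{V_s}-(2-h_s)M\langle y_s,v_{s+1}\rangle^2\le|v_{s+1}|^2_{V_{s+1}}-M\langle y_s,v_s\rangle^2.$$
In a forced round both vectors are unchanged and $V_s\preceq V_{s+1}$. Summing over $s$ proves both claims. ∎

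**Lemma 6.** *It is likely that for all $n$ we have $\theta\in C_n$ and $|\tilde\mu_n-\mu_n|\le1/T$, and that for all $t\le a<b\le T+1$,*
$$\|(E_{t,a}-E_{t,b})(\theta-\mu_b)\|_t\le4\rho_t.\tag{4}$$

*Proof.* Condition on the past up to the choice of $K_t$. In $Z_{t,n}(\theta)=\sum_sE_{t,s}w_s\eta_s$, each coefficient is known before $\eta_s$ is drawn. By (2), this vector satisfies the hypothesis of Lemma 2 with $\Sigma=2MV_t^{-1}$. By Lemmas 2 and 4, it is likely that for all $t<n$,
$$\|Z_{t,n}(\theta)\|_t\le c_0\sqrt{2ML}\;\omega(K_t,V_t^{-1})\le\rho_t-1/T.$$
In particular $\theta\in C_n$. Since $E_{t,s}w_sy_s^\top=E_{t,s}-E_{t,s+1}$, we have
$$Z_{t,n}(\mu)=Z_{t,n}(\theta)+(I-E_{t,n})(\theta-\mu).$$
As $\mu_b\in C_b$, it follows that $\|(I-E_{t,s})(\theta-\mu_b)\|_t\le2\rho_t$ for $s=a$ and for $s=b$. This gives (4).

By (3), $|E_{t,n}v|\le\sqrt{1+T}\,|v|$. So $C_n$ contains the ball of radius $T^{-2}$ around $\theta$. It is also likely that $|\eta_s|\le2\sqrt L$ for all $s$, in which case $F_n$ is polynomially bounded in $T$ on $C_n$. The ellipsoid method then reaches objective accuracy $1/(4T^2)$ in $O(d^2L)$ steps. Strong convexity of $F_n$ and sufficiently fine rounding give $|\tilde\mu_n-\mu_n|\le1/T$. ∎

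The next lemma controls the remainder. It must hold for all $v$ at once, because we apply it to vectors that depend on the future.

**Lemma 7.** *It is likely that for all $n\le T+1$ and all $v$,*
$$\sum_{t\le n,\ t\text{ regular}}\|E_{t,n}v\|_t^2\lesssim\frac{\kappa dL^2}{M}\,|v|^2_{V_n}.$$

*Proof.* Define
$$X_n=MV_n^{-1/2}\Big(\sum_{t<n,\ t\text{ regular}}E_{t,n}^\top\big(\tfrac12\Gamma_t-y_ty_t^\top\big)E_{t,n}\Big)V_n^{-1/2}.$$
Let $P_n=MV_n^{-1/2}y_ny_n^\top V_n^{-1/2}$ in a regular round and $P_n=0$ in a forced round, so that $0\preceq P_n\preceq I$. Let $\bar P_n$ be its conditional mean just before $y_n$ is chosen. Then
$$X_{n+1}=U_n^\top\big(X_n+\tfrac12\bar P_n-P_n\big)U_n,\qquad U_n=(I-P_n)V_n^{1/2}V_{n+1}^{-1/2},$$
and $U_n$ has operator norm at most one.

Since $e^{-P_n}\preceq I-P_n/2$, we have conditionally $\log\mathbb Ee^{-P_n}\preceq-\bar P_n/2$. By Lemma 3, the conditional mean of $\operatorname{tr}\exp(X_n+\frac12\bar P_n-P_n)$ is at most $\operatorname{tr}e^{X_n}$.

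Next let $X$ be symmetric with positive part $X_+$, and let $U$ have norm at most one. Then $U^\top XU\preceq U^\top X_+U$, and the latter has the same eigenvalues as $X_+^{1/2}UU^\top X_+^{1/2}\preceq X_+$. Hence
$$\operatorname{tr}e^{U^\top XU}\le\operatorname{tr}e^{X_+}\le\operatorname{tr}e^X+d.$$

By induction, $\mathbb E\operatorname{tr}e^{X_n}\le dn$. By Markov's inequality, it is likely that $X_n\preceq LI$ for all $n$. Together with (3), this gives
$$\sum_{t<n,\ t\text{ regular}}|E_{t,n}v|^2_{\Gamma_t}\le\frac{2(L+1)}{M}|v|^2_{V_n}.$$
If round $n$ is regular, then $|v|^2_{\Gamma_n}\le|v|^2_{V_n}/M$ as well. Finally, (3) gives $|E_{t,n}v|^2\le|v|^2_{V_n}$. Substitute these bounds into (1) and use $M\le d$. ∎

**Definition 1.** For $0\le h\le\log_2T$, the *dyadic intervals* of level $h$ are the consecutive intervals $[a,b)$ of length $2^h$ that partition $[1,T+1)$.

**Lemma 8.** *It is likely that*
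$$|\theta-\mu_{T+1}|^2_{V_{T+1}}+\sum_{[a,b)\text{ dyadic}}|\mu_b-\mu_a|^2_{V_a}\lesssim dL^2.$$

*Proof.* Let $\zeta_n=\theta-\mu_n$. For an interval $[a,b)$ put $\xi=\sum_{a\le s<b}\eta_sy_s$, $W=V_b-V_a$ and
$$G_{a,b}=\max_\zeta\Big\{-2\langle\xi,\zeta\rangle-|\zeta|_W^2-\tfrac12|\zeta-\zeta_a|^2_{V_a}\Big\}.$$
We bound this by the method of mixtures. For fixed $\zeta$, the variable $\exp(-\frac12\langle\xi,\zeta\rangle-\frac14|\zeta|_W^2)$ has mean at most one given the past before round $a$. Integrating it over $\zeta\sim\mathcal N(\zeta_a,4V_a^{-1})$ yields
$$e^{G_{a,b}/4}\Big(\frac{\det V_a}{\det(V_a+2W)}\Big)^{1/2}\ge e^{G_{a,b}/4}\,\frac{\det V_a}{\det V_b},$$
where we used $1+2x\le(1+x)^2$. The product of the right-hand sides over one level therefore has mean at most one. By Markov's inequality and Lemma 1, it is likely that on every level
$$\sum G_{a,b}\le4(\ln\det V_{T+1}+L)\lesssim dL.$$

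Now assume also the event of Lemma 6. For every $\mu\in C_a$, first-order optimality of $\mu_a$ gives
$$F_a(\mu)\ge F_a(\mu_a)+|\mu-\mu_a|^2_{V_a}.\tag{5}$$
Let $\Phi_n=F_n(\mu_n)-\sum_{s<n}\eta_s^2$. Applying (5) to $\mu_b\in C_b\subseteq C_a$, we get
$$\Phi_b-\Phi_a\ge|\mu_b-\mu_a|^2_{V_a}+2\langle\xi,\zeta_b\rangle+|\zeta_b|^2_W\ge\tfrac12|\mu_b-\mu_a|^2_{V_a}-G_{a,b}.$$
We have $\Phi_1=0$. Applying (5) to $\theta\in C_{T+1}$ gives $\Phi_{T+1}\le1-|\zeta_{T+1}|^2_{V_{T+1}}$. So on each level,
$$|\zeta_{T+1}|^2_{V_{T+1}}+\tfrac12\sum|\mu_b-\mu_a|^2_{V_a}\le1+\sum G_{a,b}\lesssim dL.$$
There are $O(L)$ levels. ∎

**Lemma 9.** *The predictor satisfies $\mathbb E\sum_{t=1}^T\|\theta-\tilde\mu_t\|_t^2\lesssim\kappa d^{3/2}L^5$.*

*Proof.* Each loss is at most $9$. So we may assume the likely events above, at a cost of $O(1)$ in expectation, and replace $\tilde\mu_t$ by $\mu_t$. By Lemma 1 there are $O(MdL)$ forced rounds.

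For a regular round $t$, split $[t,T+1)$ into $O(L)$ consecutive dyadic intervals, as in the Rademacher–Menshov argument. Summing $E_{t,a}\zeta_a-E_{t,b}\zeta_b$ over them gives the identity
$$\zeta_t=\sum_{[a,b)}(E_{t,a}-E_{t,b})\zeta_b+\sum_{[a,b)}E_{t,a}(\mu_b-\mu_a)+E_{t,T+1}\zeta_{T+1}.$$
By (4) and the Cauchy–Schwarz inequality,
$$\|\zeta_t\|_t^2\lesssim L^2\rho_t^2+L\sum_{[a,b)\text{ dyadic},\ a\ge t}\|E_{t,a}(\mu_b-\mu_a)\|_t^2+L\|E_{t,T+1}\zeta_{T+1}\|_t^2.$$
Sum over regular $t$, exchange the two sums, and apply Lemma 7 and then Lemma 8:
$$\sum_{t\text{ regular}}\|\zeta_t\|_t^2\lesssim L^2\sum_{t\text{ regular}}\rho_t^2+\frac{\kappa d^2L^5}{M}.$$
In a regular round $y_t=\hat y_t$ with probability at least $1/2$. Lemma 1 therefore gives $\mathbb E\sum_{t\text{ regular}}|\hat y_t|^2_{V_t^{-1}}\lesssim dL$, and so $\mathbb E\sum_{t\text{ regular}}\rho_t^2\lesssim M\kappa dL^2$. The total is $O(M\kappa dL^4+\kappa d^2L^5/M)$, and $M=\sqrt d$. ∎

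**Proof of Theorem 1.** We check that each predictor faces the game of Section 3. The set $K_{t,j}$ is a linear image of a simplex on at most $N$ points cut by $j$ inequalities. Counting basic feasible solutions shows that it has at most $\binom{N+j}{j+1}\le N^{j+1}\le N'$ vertices. The noise passed to the predictor is $\langle x_t-y,\theta\rangle+\varepsilon_t$, which meets the required bound by Hoeffding's lemma. We pad each predictor's rounds to length $T$ with the set $\{0\}$.

Let $H_{t,j}=\|\theta-\tilde\mu^j\|_{K_{t,j}}$ in round $t$. It is determined before $j_t$ is drawn, so Lemma 9 gives
$$p_j\,\mathbb E\sum_tH_{t,j}^2=\mathbb E\sum_{t:\,j_t=j}H_{t,j}^2\lesssim D.$$

Call level $j$ *accurate* if $H_{t,j}\le2^{-j-1}$. Suppose that level $j<J$ is accurate and that $K_{t,j}$ contains an optimal arm $x^*$. Then $\langle x^*,\tilde\mu^j\rangle$ is within $2^{-j}$ of the maximum over $K_{t,j}$, so $x^*\in K_{t,j+1}$. Moreover, every $x\in K_{t,j+1}$ has gap
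$$\langle x^*-x,\theta\rangle\le2\cdot2^{-j}+2H_{t,j}\le6\cdot2^{-(j+1)}.$$
All gaps are at most $2$. By induction, if all levels below $i$ are accurate, then every point of $K_{t,i}$ has gap at most $6\cdot2^{-i}$.

Apply this with $i=j_t$ if all levels below $j_t$ are accurate. Otherwise apply it with the first inaccurate level $i$, for which $K_{t,j_t}\subseteq K_{t,i}$ and $6\cdot2^{-i}\le24\cdot2^iH_{t,i}^2$. In both cases the selected point has gap at most
$$6\cdot2^{-j_t}+24\sum_{i=0}^J2^iH_{t,i}^2.$$
The arm $x_t$ has the same gap in expectation. Since $2^{j-J-1}\le p_j\le2^{j-J}$,
$$\mathbb E\,\mathcal R(T)\lesssim(J+1)\big(T2^{-J}+2^JD\big).$$
For $D\le T$ this is $O(L\sqrt{TD})$. For $D>T$ the same bound follows from $\mathcal R(T)\le2T$. Finally, $L\sqrt{TD}=d^{3/4}\sqrt{kT}\,L^4$. ∎

### Lower bound analysis

We hide one valuable arm behind a fixed set of decoys. A random spike of this kind underlies oracle lower bounds for the diameter of a convex body (Brieden et al. 2001). Here the spike has to correlate with $\theta$, about which the learner keeps gathering information. We therefore center it at the posterior mean and replace it before the mean has moved far. We also add noise to it, so that finding an old spike reveals little.

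Let $\gamma=d^{1/4}$ and $n=\lceil T/\sqrt d\rceil$ in case (a). Let $\gamma=1$ and $n=1$ in case (b). Define $\alpha,\beta,\sigma,\tau>0$ by
$$\frac\beta\alpha=\frac16\sqrt{\frac m\Lambda},\qquad\max\{\alpha,\beta\}=1,\qquad\sigma^2=\frac{d}{\alpha^2T},\qquad\tau=\gamma\sigma.$$
Then $\alpha^2\ge1/m$, so $\sigma^2\le1/(2d)$. All arms below are rounded toward zero, with Euclidean error at most $T^{-2}$. This takes $O(\ln T)$ bits per coordinate.

**Definition 2.** Split the coordinates into $\lceil d/m\rceil$ blocks of size at most $m$. In each block take a $1/2$-net of the unit sphere with at most $5^m$ points. The *decoys* are these points multiplied by $\alpha$.

There are at most $d5^m\le N-1$ decoys. A unit vector $q$ has norm at least $\sqrt{m/(2d)}$ on some block. Hence
$$\max_{x\text{ decoy}}\langle x,q\rangle\ge\tfrac78\alpha\sqrt{m/(2d)}-T^{-2}\ge\tfrac12\alpha\sqrt{m/d}.\tag{6}$$

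Draw $\theta\sim\mathcal N(0,\sigma^2I)$ and divide time into *stages* of $n$ rounds. For stage $j$ draw $Y_j=\theta+\tau g_j$, with independent standard Gaussian vectors $g_j$. In case (a) we *disclose* $Y_j$ when stage $j$ ends. In case (b) nothing is disclosed. At the start of round $t$ put
$$\Sigma_t^{-1}=\sigma^{-2}I+\sum_{s<t}x_sx_s^\top+\sum_{i\text{ disclosed}}\tau^{-2}I,\qquad\nu_t=\Sigma_t\Big(\sum_{s<t}r_sx_s+\sum_{i\text{ disclosed}}\tau^{-2}Y_i\Big).$$

**Definition 3.** Let $t_j$ be the first round of stage $j$. Its *hidden arm* is
$$u_j=\frac{\beta\,(Y_j-\nu_{t_j})}{2\tau\sqrt d}.$$
Throughout the stage, $A_t$ consists of the decoys, together with $u_j$ if $|u_j|\le\beta$. The oracle returns a best decoy, by a fixed rule, unless the hidden arm is present and strictly better.

We analyze a *simulated game*, in which the oracles of the current stage ignore the hidden arm. In case (a), oracles of finished stages answer correctly. Let $\mathcal F_t$ be generated by the learner's random seed, the rewards before round $t$, and the disclosed vectors. In the simulated game, all queries and the played arm of round $t$ are $\mathcal F_t$-measurable, and only decoys are played. Therefore $\theta\mid\mathcal F_t\sim\mathcal N(\nu_t,\Sigma_t)$, and the current $g_j$ is independent of $\theta$ and $\mathcal F_t$.

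In case (a) at most $\sqrt d$ vectors are disclosed. So in both cases $\operatorname{tr}\Sigma_t^{-1}\le2d/\sigma^2+T\alpha^2=3d/\sigma^2$, and
$$\Sigma_t\preceq\sigma^2I,\qquad\operatorname{tr}\Sigma_t\ge\frac{d^2}{\operatorname{tr}\Sigma_t^{-1}}\ge\frac{\sigma^2d}{3}.\tag{7}$$

**Lemma 10.** *Run the real and simulated games with the same randomness. They coincide with probability at least $0.9$.*

*Proof.* We work in the simulated game. Let $t$ be a round of stage $j$. We first bound $\nu_t-\nu_{t_j}$, which is zero in case (b).

In case (a) it is a sum of at most $T/\sqrt d$ increments $z_sa_s$. Here $z_s$ is conditionally standard normal, and
$$a_s=\Sigma_sx_s\big/\sqrt{1+|x_s|^2_{\Sigma_s}}$$
is predictable with norm at most $A=\sigma^2\alpha$. For fixed $v$, $|a|\le A$ and $0<2\lambda A^2<1$, a Gaussian integral gives
$$\mathbb Ee^{\lambda|v+za|^2}\le(1-2\lambda A^2)^{-1/2}\exp\Big(\frac{\lambda|v|^2}{1-2\lambda A^2}\Big).$$
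Iterating over $i$ increments gives $\mathbb Ee^{\lambda|\nu_t-\nu_{t_j}|^2}\le(1-2\lambda iA^2)^{-1/2}$ whenever $2\lambda iA^2<1$. We have $iA^2\le\sigma^2\sqrt d=\tau^2$. Taking $\lambda=1/(4\tau^2)$,
$$\Pr\big(|\nu_t-\nu_{t_j}|>2\tau\sqrt\Lambda\big)\le\sqrt2\,e^{-\Lambda}.$$

Now take a query $q$ made in round $t$ to an oracle of stage $j$. A zero query returns a decoy, so assume $|q|=1$. Given $\mathcal F_t$, the variable $\langle q,Y_j-\nu_t\rangle$ is centered Gaussian with variance at most $2\tau^2$. It exceeds $2\tau\sqrt\Lambda$ with probability at most $e^{-\Lambda}$.

Take a union bound over rounds and queries. Outside an event of probability $(Q+\sqrt2\,T)e^{-\Lambda}\le0.1$, every such query satisfies, after rounding,
$$\langle q,u_j\rangle\le2\beta\sqrt{\Lambda/d}+T^{-2}=\tfrac13\alpha\sqrt{m/d}+T^{-2}.$$
This is smaller than the bound in (6). The real oracles then give the same answers, and the games coincide by induction on the calls. ∎

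**Lemma 11.** *Let $\Delta=\frac{d}{48\gamma}\sqrt{m/(\Lambda T)}$ and fix a stage $j$ of the simulated game. With probability $1-O(d^{-1/2})$, we have $|\theta|\le1$, the hidden arm is present, and its mean reward exceeds that of every decoy by at least $\Delta/2$.*

*Proof.* Write $\nu=\nu_{t_j}$ and $e=\theta-\nu$. Given $\mathcal F_{t_j}$, the vector $Y_j-\nu$ is centered Gaussian with covariance at most $2\tau^2I$. By Chebyshev's inequality, $|\theta|\le1$ and $|Y_j-\nu|\le2\tau\sqrt d$ with probability $1-O(1/d)$. The second inequality says that the hidden arm is present.

Next,
$$\langle Y_j-\nu,\theta\rangle=\operatorname{tr}\Sigma_{t_j}+\big(|e|^2-\operatorname{tr}\Sigma_{t_j}\big)+\langle e,\nu\rangle+\tau\langle g_j,\theta\rangle.$$
By (7) and $\mathbb E|\nu|^2\le\sigma^2d$, the last three terms have second moments at most $2\sigma^4d$, $\sigma^4d$ and $\sigma^4d^{3/2}$. The first term is at least $\sigma^2d/3$. So with probability $1-O(d^{-1/2})$ the sum is at least $\sigma^2d/4$, and the rounded hidden arm has mean reward at least
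$$\frac{\beta\sigma\sqrt d}{8\gamma}-T^{-2}=\Delta-T^{-2}.$$

By Gaussian concentration, with probability at least $1-1/d$ every block of $\theta$ has norm at most $\sigma(\sqrt m+2\sqrt{\ln d})$. Every decoy then has mean reward at most
$$3\alpha\sigma\sqrt{m\ln d}=144\gamma\sqrt{\Lambda\ln d/d}\;\Delta\le144\,d^{-1/12}\sqrt{\ln d}\;\Delta.$$
For large $d_0$, both this quantity and $T^{-2}$ are at most $\Delta/4$. ∎

**Proof of Theorem 2.** Take $d_0$ large enough. By Lemmas 10 and 11, for each round of the real game there is an event of probability at least $1/2$ on which $|\theta|\le1$ and the regret in that round is at least $\Delta/2$. The regret in a round is never negative. Hence
$$\mathbb E\big[\mathcal R(T)\,\mathbf 1\{|\theta|\le1\}\big]\ge\frac{T\Delta}{4}=\frac{d}{192\gamma}\sqrt{\frac{mT}{\Lambda}}.$$
Some fixed $\theta$ with $|\theta|\le1$ and some fixed $g_1,g_2,\dots$ therefore give at least this expected regret. For these values $A_t$ is a function of past arms and rewards, so the instance is admissible. Substituting $\gamma=d^{1/4}$ proves (a), and $\gamma=1$ proves (b). ∎

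## 5 Conclusion

We studied linear contextual bandits whose arm sets are chosen adaptively and accessed through linear optimization. Theorems 1 and 2 show that the optimal regret with polynomially many oracle calls is $d^{5/4}\sqrt T$ up to logarithmic factors. This lies strictly between the statistical limit and the rate of TS. If past oracles cannot be queried, the rate of TS is optimal.

The lower bounds concern oracle access and environments that observe past rewards. They do not apply to oblivious arm sets, or to algorithms that read an explicit description of each set. ReplayTS solves a convex program in every round. We have not implemented it or optimized its running time and logarithmic factors.
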